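\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bi}{\mathbf i}
\newcommand{\bx}{\mathbf x}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\mset}[1]{\{\!\{#1\}\!\}}
\newcommand{\FWL}{\mathrm{FWL}}
\newcommand{\FGNN}{k\text{-}\mathrm{FGNN}}
\newcommand{\LGNN}{(k+1)\text{-}\mathrm{LGNN}}
\DeclareMathOperator{\rf}{ref}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Depth and Width of Invariant and Equivariant\\
Higher-Order Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

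\begin{document}
\maketitle

\begin{abstract}
Azizian and Lelarge proved that folklore Graph Neural Networks (GNN) of order $k$ approximate exactly the continuous functions that respect the $k$-dimensional folklore Weisfeiler-Leman test. They left open how large the features must be. We determine the trade-off between depth and width for every $k\ge2$, up to constants depending on $k$. On graphs with $n$ nodes and $d$ real features per pair of nodes, the depth needed with messages of dimension $w$ is $\Theta_k(r+\lceil dn^2/w\rceil)$, where $r$ is the number of rounds needed by the test. At this depth the representation is exact if the learnable functions may be arbitrary continuous maps, even for $w=1$. The lower bound holds with unlimited precision and hidden states of unlimited dimension. For $k=2$, the optimal number of matrix multiplications is therefore $\Theta(dn^2)$, where the best previous bound was $O(dn^3)$. The results cover invariant and equivariant outputs, and extend to linear GNNs of order $k+1$.
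\end{abstract}

\section{Introduction}

A GNN working with tensors of fixed order cannot tell all graphs apart, and this restricts the functions it can learn. \citet{AL} showed that there is no other restriction. On a compact set of graphs, the closure of order-$k$ folklore GNNs ($k$-FGNN) consists of all continuous functions that separate no more than the folklore Weisfeiler-Leman test $k$-FWL, which is equivalent to $(k+1)$-WL. They proved similar statements for linear GNNs (LGNN) and message passing GNNs.

{\bf Size of the architecture.}
Their theorem takes a union over all depths and feature dimensions, and their conclusion asks how the dimensions must scale with the number $n$ of nodes. With real features, the best available answer simulates each round of the test without any loss of information. This uses messages of dimension about $2dn^2$ in each of $r$ layers \citep{HAD}. The two costs, $dn^2$ and $r$, are multiplied.

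{\bf Exact representation with narrow layers.}
We show that the two costs only need to be added. For any $w\ge1$, networks with messages of dimension $w$ and $r+O_k(\lceil dn^2/w\rceil)$ layers have the full closure. Narrow layers do lose information. However, for generic parameters no input suffers more than $dn^2/w$ collisions in total, and each collision delays the test by at most one round. Combining this with a superposition argument in the style of Kolmogorov, we can even remove the closure from the theorem.

{\bf A matching lower bound.}
We construct a function determined by four rounds of the test that no network with $o(dn^2)$ message channels in total approximates better than the zero function does. The obstruction is topological. It applies even though any two tuples of nodes can communicate within $k$ layers, with infinite precision.

{\bf Outline and contribution.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:gnn} defines the architectures. Section~\ref{sec:results} contains the main results: the upper bound (Theorem~\ref{thm:upper}), the lower bound (Theorem~\ref{thm:lower}) and the resulting trade-off (Corollary~\ref{cor:main}). Section~\ref{sec:tools} states two general tools behind them. All proofs are in the appendix.

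\section{Related work}\label{sec:related}

Linear and folklore GNNs were introduced by \citet{MaronIGN,MaronPPGN}. After \citet{AL}, approximation under separation constraints was developed by \citet{GR}, who also determined the separating power of equivariant LGNNs, and by \citet{Pacini} for deep equivariant networks. These works do not give depth-width trade-offs.

With discrete features, narrow message passing networks can simulate the WL test \citep{Aamand,Amir,Bravo}. For real features, \citet{Geerts} asked whether second-order networks can work with constant or small dimensions. The closest result to ours is the uniform separation theorem of \citet{HAD}, which builds on \citet{DG} and \citet{Amir}. On a $D$-dimensional family of graphs, it shows that a generic analytic $2$-FGNN of width $2D+1$ and depth $R$ separates all pairs separated by $R$ rounds of $2$-FWL. We borrow the dimension count underlying these works, but use it to bound the number of collisions instead of excluding them.

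\citet{Loukas} and \citet{Cui} prove depth-width lower bounds for message passing networks by counting the bits that cross a cut of the graph. The bounds of the latter also have an additive form. These arguments rely on finite precision and on communication along edges. For Deep Sets, \citet{Wagstaff} use the Borsuk-Ulam theorem to bound the dimension of the single pooling step. We apply that theorem to all layers at once, on a variant of the graphs of \citet{CFI} and \citet{Furer}.

Our representation theorem uses the shifted grids of \citet{Kolmogorov} and \citet{Ostrand}, and the Baire category method of \citet{Kahane}. Carrying the input and an accumulator through the layers is a standard device for narrow networks; see \citet{KL}.

\subsection{Notations: graphs as tensors}

A graph is a tensor $G\in(\RR^d)^{n^2}$, with node features on the diagonal. A permutation $\sigma$ of $[n]$ acts on tensors by $(\sigma\star Z)_{\sigma(\bi)}=Z_\bi$. We fix $k\ge2$ and put $\Omega=[n]^k$. For $\bi\in\Omega$, the tuple $\bi[a\to j]$ is obtained by replacing $i_a$ with $j$. The initialization layer is
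\[
I^k(G)_\bi=\big(G_{i_a,i_b},\mathbf 1[i_a=i_b]\big)_{a,b\in[k]}\in\RR^{d_k},
\qquad d_k=k^2(d+1).
\]

Throughout, $K$ is a nonempty compact set of graphs, stable under permutations and contained in a semialgebraic set $S$ of dimension $D$. One can always take $D=dn^2$. We write $\Ccal_I$ for the continuous invariant maps $K\to\RR^m$ and $\Ccal_E$ for the continuous equivariant maps $K\to(\RR^m)^n$. The symbol $\bullet$ stands for $I$ or $E$. The norm $\|\cdot\|$ is the supremum norm, and closures refer to it. For a map $f$ on $K$, let $\rho(f)=\{(G,G')\in K^2:f(G)=f(G')\}$.

\section{GNN definitions}\label{sec:gnn}

We use the architectures of \citet{AL} and keep track of their sizes. A network applies the initialization layer of its order and then at most $T$ layers. An invariant network ends by summing over all tuples and applying a learnable function. An equivariant network does the same at each node $v$, summing over the tuples whose first entry is $v$.

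Learnable functions are arbitrary continuous maps. Replacing them by multi-layer perceptrons (MLP) with the same input and output dimensions does not change the closure of any class below. Indeed, each of the finitely many maps can be approximated on a compact neighborhood of the values it receives. All our statements about closures thus hold for MLPs as well.

\subsection{Linear GNN}

A linear layer of order $k+1$ is a linear equivariant map from $(\RR^{h})^{n^{k+1}}$ to itself, followed by a learnable function applied at each tuple. The class $\LGNN_\bullet(p,T)$ consists of the networks with at most $T$ such layers and all feature dimensions at most $p$.

\subsection{Folklore GNN}

A folklore layer of order $k$ maps $Z$ to the tensor
\[
\bi\longmapsto f_0\Big(Z_\bi,\ \sum_{j=1}^n\prod_{a=1}^k f_a(Z_{\bi[a\to j]})\Big),
\]
where products are coordinatewise. The common output dimension of $f_1,\dots,f_k$ is the \emph{message width} of the layer. For $k=2$, it is the number of $n\times n$ matrix multiplications in the layer. The class $\FGNN_\bullet(w,T)$ consists of the networks with at most $T$ layers, each of message width at most $w$.

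\section{Theoretical results for GNNs}\label{sec:results}

\subsection{Weisfeiler-Leman invariant and equivariant versions}

A coloring is a map $z$ defined on $\Omega$. Its refinement is
\[
\rf(z)_\bi=\big(z_\bi,\ \mset{(z_{\bi[1\to j]},\dots,z_{\bi[k\to j]}):j\in[n]}\big).
\]
The test $k$-FWL computes $c^0(G)=I^k(G)$ and $c^{R+1}(G)=\rf(c^R(G))$. Colors are not renamed, so they can be compared across graphs. Put
\[
\FWL_I^R(G)=\mset{c^R(G)_\bi:\bi\in\Omega},\qquad
\FWL_E^R(G)_v=\mset{c^R(G)_\bi:i_1=v},
\]
and let $\FWL^\infty_\bullet$ be the sequence of all the $\FWL^R_\bullet$. For $0\le R\le\infty$, define
\[
\Ccal^R_\bullet=\{f\in\Ccal_\bullet:\rho(\FWL^R_\bullet)\subseteq\rho(f)\},\qquad
r_\bullet(R)=\min\{r:\rho(\FWL^r_\bullet)=\rho(\FWL^R_\bullet)\}.
\]
Each $\Ccal^R_\bullet$ is a closed linear space. The number $r_\bullet(R)$ counts the rounds that matter on $K$, and is at most $\min(R,n^k)$ (Appendix~\ref{app:cert}). In this notation, the theorem of \citet{AL} for FGNNs reads
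\begin{equation}\label{eq:AL}
\overline{\bigcup_{w,T}\FGNN_\bullet(w,T)}=\Ccal^\infty_\bullet .
\end{equation}

\subsection{Approximation and exact representation}

Our first theorem removes both the union and the closure from \eqref{eq:AL}.

\begin{thm}\label{thm:upper}
Let $w\ge1$, $0\le R\le\infty$ and
\[
T=r_\bullet(R)+k+(k+2)\Big\lceil\frac{4D+1}{w}\Big\rceil .
\]
\begin{enumerate}
\item[(a)] We have $\Ccal^R_\bullet\subseteq\overline{\FGNN_\bullet(w,T)}$.
\item[(b)] For $R=\infty$, we have $\Ccal^\infty_\bullet=\FGNN_\bullet(w,T)$.
\end{enumerate}
Hidden features of dimension $d_k+2w+m+1$ suffice. Both statements also hold for the class $\LGNN_\bullet(p,2T+1)$ with $p=d_{k+1}+(k+2)w+m+1$.
\end{thm}

For $w=1$, no feature dimension depends on $n$, and the depth is polynomial in $n$ and independent of the target and of the accuracy. In (b), the only parts of the network that depend on the target are $w\lceil(4D+1)/w\rceil$ functions of one real variable.

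\subsection{Optimality}

For $n\ge(k+2)2^{k+1}$, put
\[
q=\Big\lfloor\frac{n-(k+2)2^k}{2}\Big\rfloor,\qquad
\kappa=\big((k+1)2^k\big)^k,\qquad
W_0=\frac d\kappa\binom q2=\Theta_k(dn^2).
\]
Let $B_j$ be the number of partitions of a set of size $j$.

\begin{thm}\label{thm:lower}
Let $n\ge(k+2)2^{k+1}$ and let $K$ contain all symmetric tensors with entries in $[-1,1]$. There is $f\in\Ccal^4_\bullet$ with $\|f\|=1$ such that $\|f-g\|\ge1$ whenever
\begin{enumerate}
\item[(a)] $g$ is a $k$-FGNN whose message widths sum to less than $W_0$, or
\item[(b)] $g\in\LGNN_\bullet(p,T)$ with $(k+1)B_{2k+2}\,pT<W_0$.
\end{enumerate}
\end{thm}

In (a), the dimensions of the hidden states and of the final pooling are unrestricted. Together, the two theorems give the trade-off.

\begin{cor}\label{cor:main}
Let $n$ and $K$ be as in Theorem~\ref{thm:lower}, and let $4\le R\le\infty$. For every $w\ge1$, the least $T$ with $\Ccal^R_\bullet\subseteq\overline{\FGNN_\bullet(w,T)}$ is
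\[
\Theta_k\big(r_\bullet(R)+\lceil dn^2/w\rceil\big).
\]
For $\LGNN_\bullet(p,T)$ with $p\ge2(d_{k+1}+m+k+3)$, it is $\Theta_k(r_\bullet(R)+\lceil dn^2/p\rceil)$. The least number of matrix multiplications in a $2$-FGNN architecture with closure $\Ccal^\infty_\bullet$ is $\Theta(dn^2)$.
\end{cor}

For comparison, the worst-case number of rounds of $2$-FWL is of order $n$ \citep{Furer,DN}, so the construction of \citet{HAD} uses on the order of $dn^3$ multiplications on $K$. Corollary~\ref{cor:main} shows that its width has the optimal order at constant depth, and can be divided by a factor of order $n$ at linear depth.

\section{Expressiveness of narrow GNNs}\label{sec:tools}

We now state two tools that do not depend on a particular architecture. Write $z\succeq z'$, and say that $z$ refines $z'$, if $z_\bi=z_{\bi'}$ implies $z'_\bi=z'_{\bi'}$. Let $|z|$ be the number of colors of $z$.

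The first tool concerns a run of the test with two kinds of faults. A round may fail to make some of its splits, and color classes may be merged after it.

\begin{prop}\label{prop:faults}
Fix $G$ and write $c^r=c^r(G)$. Let $z^0,y^0,z^1,\dots,y^{T-1},z^T$ be colorings refining $c^0$, with $y^t\succeq z^t$ and $y^t\succeq z^{t+1}$. Define the number of faults in round $t$ by
\[
\varphi_t=\mathbf 1[y^t\not\succeq\rf(z^t)]+|y^t|-|z^{t+1}|.
\]
Then for every $R\le T$, at most $\sum_{t<T}\varphi_t$ of the colorings $z^R,\dots,z^T$ fail to refine $c^R$.
\end{prop}

The second tool is a lower bound for a straight-line form of the tensor language of \citet{GR}.

\begin{definition}
A \emph{tensor program} is a finite sequence of scalar tensors indexed by $\bx\in[n]^{k+1}$. It starts with the channels of $I^{k+1}(G)$. Each further tensor $Z'$ is obtained from earlier ones by one of three operations:
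\begin{itemize}
\item a pointwise map $Z'_\bx=\phi(Z^1_\bx,\dots,Z^h_\bx)$, with $\phi$ continuous;
\item a reindexing $Z'_\bx=Z_{\bx\circ\beta}$, with $\beta:[k+1]\to[k+1]$;
\item a summation $Z'_{(\bi,j')}=\sum_jZ_{(\bi,j)}$.
\end{itemize}
Any number of these tensors are then pooled and passed through a continuous function, as in Section~\ref{sec:gnn}. The \emph{cost} is the number of summations, not counting this final pooling.
\end{definition}

\begin{thm}\label{thm:program}
For $n$ and $K$ as in Theorem~\ref{thm:lower}, there is $f\in\Ccal^4_\bullet$ with $\|f\|=1$ at distance at least $1$ from the output of every tensor program of cost less than $W_0$.
\end{thm}

\section{Conclusion}

We determined, up to constants depending on $k$, the depths and message widths for which the theorem of Azizian and Lelarge holds for folklore GNNs of order $k\ge2$, and obtained the analogous result for linear GNNs of order $k+1$. Message passing GNNs and linear GNNs of order $2$ are not treated here. Our bounds concern the features exchanged between layers, as in the original question. They do not control the size of the MLPs inside the layers, and the functions in the exact representation need not be smooth. Finding the trade-off under regularity constraints on these functions remains open.

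\appendix

\section{Weisfeiler-Leman tests with faults}

Colors are nested tuples and multisets of real numbers. We give objects of the same shape a metric $\dist$, defined recursively. It is the absolute difference for numbers and the maximum over components for tuples. For multisets, it is the minimum over bijections of the largest distance between matched elements. Forming tuples and multisets is continuous for this metric, so $\FWL^R_\bullet$ is continuous for finite $R$.

\subsection{Recovery from faults}

\begin{proof}[Proof of Proposition~\ref{prop:faults}]
Let $z\vee z'$ denote the finest common coarsening of the partitions given by $z$ and $z'$. Define
\[
e_r(z)=|c^r|-|z\vee c^r|,\qquad \Delta(z)=\min_{0\le r\le R}\big(R-r+e_r(z)\big).
\]
The integer $e_r(z)$ is nonnegative and vanishes exactly when $z\succeq c^r$. Hence $\Delta(z)=0$ exactly when $z\succeq c^R$. Refining $z$ does not increase $\Delta$. Merging two classes of $z$ merges at most two classes of $z\vee c^r$, so it increases $\Delta$ by at most one.

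We claim that $\Delta(\rf(z))\le\Delta(z)-1$ if $z\succeq c^0$ and $\Delta(z)>0$. Let $r$ attain the minimum. If $e_r(z)=0$, then $r<R$ and $\rf(z)\succeq c^{r+1}$, which gives the claim. Otherwise $u=z\vee c^r$ refines $c^0$ but not $c^r$. Choose $s<r$ such that $u$ refines $c^s$ but not $c^{s+1}$. Since $z\succeq u\succeq c^s$, the coloring $\rf(z)$ refines both $u$ and $c^{s+1}$. So does $c^r$. The pair coloring $(u,c^{s+1})$ is thus a common coarsening of $\rf(z)$ and $c^r$, and it has more classes than $u$. Therefore $e_r(\rf(z))<e_r(z)$, proving the claim.

Write $\Delta_t=\Delta(z^t)$. We have shown that
\[
\Delta_{t+1}\le\Delta_t-\mathbf 1[\Delta_t>0]+\varphi_t .
\]
As $\Delta_0\le R$, induction gives $\Delta_t\le R-t+\sum_{s<t}\varphi_s$ for $t\le R$. Summing the displayed inequality over $R\le t<T$ and using $\mathbf 1[\Delta_T>0]\le\Delta_T$ yields
\[
\sum_{t=R}^T\mathbf 1[\Delta_t>0]\le\Delta_R+\sum_{R\le t<T}\varphi_t\le\sum_{t<T}\varphi_t .\qedhere
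\]
\end{proof}

\subsection{Generic layers make few faults}

\begin{lemma}\label{lem:backbone}
For all $w,T\ge1$, there are $T$ folklore layers of message width $w$, with successive states $z^t(G)=(I^k(G),h^t(G))\in(\RR^{d_k+w})^\Omega$ and $h^0=0$, with the following property. For every $G\in S$ and $R\le T$, we have $z^t(G)\succeq c^R(G)$ for all but at most $D/w$ values of $t\in\{R,\dots,T\}$.
\end{lemma}

\begin{proof}
Take scalar polynomials $P_{t,l,a}$ and $H_{t,l}$ of degree at most $n^k$, and set
\[
\mu^t_\bi=\Big(\sum_j\prod_aP_{t,l,a}(z^t_{\bi[a\to j]})\Big)_{l\in[w]},\qquad
y^t=(z^t,\mu^t),\qquad
h^{t+1}_\bi=\big(H_{t,l}(y^t_\bi)\big)_{l\in[w]}.
\]
Polynomials of this degree interpolate arbitrary values on any $n^k$ distinct points. The colorings $z^t,y^t$ satisfy the hypotheses of Proposition~\ref{prop:faults}. It suffices to find coefficients for which $\sum_t\varphi_t\le D/w$ on all of $S$. Order the coefficients in groups $P_0,H_0,P_1,H_1,\dots$.

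Fix $G$ and the groups before $P_t$. If $y^t\not\succeq\rf(z^t)$, then two tuples with different neighbor multisets have the same value of $\mu^t$. For a given such pair, equality in channel $l$ is a polynomial equation in the coefficients of $P_{t,l,1},\dots,P_{t,l,k}$. This equation is nontrivial: choose an element $(\zeta_1,\dots,\zeta_k)$ with different multiplicities in the two multisets, and let $P_{t,l,a}$ interpolate the indicator of $\zeta_a$ on the colors of $z^t$. Different channels have disjoint coefficients. So this fault confines $P_t$ to a set of codimension at least $w$.

Now fix $P_t$ too. If $|y^t|-|z^{t+1}|=e$, then all $H_{t,l}$ are constant on the blocks of some partition of the $|y^t|$ colors into $|y^t|-e$ blocks. By interpolation, this confines $H_t$ to a finite union of linear subspaces of codimension $we$.

Prescribe the number of faults of each kind in each round, with total $\varphi$. The pairs $(G,\theta)$ of a graph in $S$ and a coefficient vector $\theta\in\RR^N$ realizing these numbers form a semialgebraic set. The dimension of a semialgebraic set is at most the dimension of its projection plus the largest dimension of a fiber \citep[Ch.~4, \S1]{vdD}. Applying this to one group at a time bounds the dimension by $D+N-w\varphi$. If $\varphi>D/w$, the projection to $\RR^N$ is therefore a null set. There are finitely many prescriptions, so almost every $\theta$ works.
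\end{proof}

\subsection{Comparing two graphs}\label{app:cert}

Lemma~\ref{lem:backbone} compares colors within one graph. One more round allows a comparison with any other graph, whatever faults occurred on the latter.

\begin{lemma}\label{lem:cert}
Let $G,G'$ be graphs and $z,z'$ colorings such that $z_\bi=z'_{\bi'}$ implies $c^0(G)_\bi=c^0(G')_{\bi'}$. Suppose that $z\succeq c^r(G)$, and that $\rf(z)$ and $\rf(z')$ have the same multiset of colors. Then $z_\bi=z'_{\bi'}$ implies $c^r(G)_\bi=c^r(G')_{\bi'}$.
\end{lemma}

\begin{proof}
Assume the implication for $c^s$, where $s<r$, and let $z_\bi=z'_{\bi'}$. Choose $\bi''$ with $\rf(z)_{\bi''}=\rf(z')_{\bi'}$. Applying the implication to these tuples and their matched neighbors gives $c^{s+1}(G)_{\bi''}=c^{s+1}(G')_{\bi'}$. Moreover $z_{\bi''}=z_\bi$ and $z\succeq c^{s+1}(G)$, so $c^{s+1}(G)_{\bi''}=c^{s+1}(G)_\bi$. The lemma follows by induction.
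\end{proof}

The coloring $c^{n^k-1}(G)$ is stable and so refines all later ones. Applying the lemma to $c^{n^k-1}(G)$ and $c^{n^k-1}(G')$ shows that $r_\bullet(R)\le n^k$.

\section{Superposition theorem with symmetries}

In this section we prove Theorem~\ref{thm:upper} for FGNNs. Put
\[
r=r_\bullet(R),\quad L=\lceil(4D+1)/w\rceil,\quad M=wL,\quad
t(l)=r+k+\lfloor(l-1)/w\rfloor\ \text{ for }l\in[M].
\]
Note that $\Ccal^R_\bullet=\Ccal^r_\bullet$. Fix states $z^0,\dots,z^{r+k+L}$ given by Lemma~\ref{lem:backbone}, and a closed cube $Q\subset\RR^{d_k+w}$ containing all their colors on $K$.

\subsection{Scalar probes}

Let $X=K\times[n]$ and write $\bar v=(v,\dots,v)\in\Omega$. We view $f\in\Ccal_\bullet$ as a map $X\to\RR^m$, with $f(G,v)=f(G)$ in the invariant case and $f(G,v)=f(G)_v$ in the equivariant case. Define the continuous map
\[
\Psi_t(G,v)=\big(z^t(G)_{\bar v},\ \mset{\rf(z^t(G))_\bi:\bi\in\Omega}\big),
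\]
omitting the first component in the invariant case.

\begin{lemma}\label{lem:fiber}
Let $f\in\Ccal^r_\bullet$ and $x=(G,v)\in X$, with $z^t(G)\succeq c^{r+k}(G)$. Then $f(x')=f(x)$ for every $x'=(G',v')\in X$ with $\Psi_t(x')=\Psi_t(x)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cert}, $\FWL^{r+k}_I(G)=\FWL_I^{r+k}(G')$, which settles the invariant case. In the equivariant case, the lemma also gives $c^{r+k}(G)_{\bar v}=c^{r+k}(G')_{\bar v'}$.

For each $a$, the color $c^{s+1}_\bi$ determines $\mset{c^s_{\bi[a\to j]}:j\in[n]}$. Using $a=2,\dots,k$ in turn shows that $c^{r+k-1}(G)_\bi$ determines $\FWL^r_E(G)_{i_1}$. Using also $a=1$, we see that $c^{r+k}(G)_{\bar v}$ determines both $\FWL^r_E(G)_v$ and $\mset{\FWL^r_E(G)_u:u\in[n]}$. So some permutation $\sigma$ satisfies $\sigma(v)=v'$ and $\FWL^r_E(\sigma\star G)=\FWL^r_E(G')$. Hence $f(G')_{v'}=f(\sigma\star G)_{v'}=f(G)_v$.
\end{proof}

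For $l\in[M]$, a \emph{probe} is a function
\begin{equation}\label{eq:probe}
s_l(G,v)=\chi_l(z_{\bar v})+\sum_{\bi\in\Omega}\psi_l\Big(z_\bi,\ \sum_j\prod_a\alpha_{l,a}(z_{\bi[a\to j]})\Big),
\qquad z=z^{t(l)}(G).
\end{equation}
Here $\alpha_{l,a}:Q\to[-1,1]$, $\psi_l:Q\times[-n,n]\to\RR$ and $\chi_l:Q\to\RR$ are continuous, and $\chi_l$ is omitted in the invariant case. The choices of all these functions form a complete metric space $\Lambda$ under the uniform distance.

\begin{lemma}\label{lem:vote}
Let $f\in\Ccal^r_\bullet$ and $\delta>0$. For a dense set of choices in $\Lambda$, there are continuous $g_l:\RR\to\RR^m$ with $\|g_l\|\le\|f\|$ such that, at every $x\in X$, the inequality $\|g_l(s_l(x))-f(x)\|<\delta$ holds for all but at most $2D$ indices $l$.
\end{lemma}

\begin{proof}
\emph{Choice of a scale.} Let $U_{t,\eta}$ be the set of $x\in X$ such that $\|f(x)-f(x')\|<\delta$ whenever $\dist(\Psi_t(x),\Psi_t(x'))\le\eta$. It is open, since its complement is the projection of a compact subset of $X^2$, and it grows as $\eta$ decreases. If $z^t(G)\succeq c^{r+k}(G)$, then Lemma~\ref{lem:fiber} and compactness give $(G,v)\in U_{t,\eta}$ for some $\eta>0$. Each time $t$ is used by at most $w$ probes. By Lemma~\ref{lem:backbone}, the open sets
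\[
\{x: x\in U_{t(l),\eta}\text{ for all but at most $D$ indices }l\}
\]
therefore increase to $X$ as $\eta\to0$. By compactness, they equal $X$ for all small $\eta$.

Fix a point of $\Lambda$ and a tolerance $\epsilon>0$. Take $\eta$ as above, and so small that all the given functions $\alpha_{l,a},\psi_l,\chi_l$ vary by less than $\epsilon/2$ on sets of diameter at most $\eta$.

\emph{Choice of grids.} There are offsets $\tau_1,\dots,\tau_M\in\RR$ such that, for every $G\in K$, at most $D$ indices $l$ have a scalar entry of $z^{t(l)}(G)$ in $\tau_l+\eta\ZZ$. Indeed, fix $D+1$ indices, and one entry and one multiple of $\eta$ for each. The offending offsets then lie in a polynomial image of $S$ in $\RR^{D+1}$, which is a null set. There are countably many such choices.

By compactness of $K$, the same statement holds for the open $\gamma$-neighborhoods of the sets $\tau_l+\eta\ZZ$, for some $\gamma>0$. Remove from $Q$ the points having a coordinate in the $l$-th neighborhood. What remains is a finite union of disjoint closed boxes of diameter less than $\eta$, which we call $l$-cells. Call $(G,v)$ \emph{$l$-clean} if all colors of $z^{t(l)}(G)$ lie in $l$-cells. Every point of $X$ is $l$-clean for all but at most $D$ indices.

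\emph{Perturbation.} Fix $l$. Change each $\alpha_{l,a}$ by at most $\epsilon$ so that it is constant on each $l$-cell, with all these constants algebraically independent over $\mathbb Q$. To do this, extend the required change from the cells to $Q$ by Tietze's theorem, and truncate the new function to $[-1,1]$. At $l$-clean points, the inner sum in \eqref{eq:probe} now takes values in a finite set $Y$. Distinct $k$-tuples of cells give distinct monomials in the constants. The inner sum therefore determines the multiset of $k$-tuples of cells occupied by the neighbors of $\bi$.

In the same way, make $\psi_l$ constant on each set $C\times\{y\}$, for $C$ an $l$-cell and $y\in Y$, and make $\chi_l$ constant on each $C$. Choose all these constants linearly independent over $\mathbb Q$. On $l$-clean points, $s_l$ takes finitely many values, and its value determines $\Psi_{t(l)}$ with every color replaced by its cell. Thus two $l$-clean points with the same value of $s_l$ have values of $\Psi_{t(l)}$ at distance at most $\eta$.

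For each of these finitely many values, pick an $l$-clean point $x'$ attaining it and set $g_l(s_l(x'))=f(x')$. Extend $g_l$ by linear interpolation, and by constants at both ends; take $g_l=0$ if there is no $l$-clean point. The required inequality holds whenever $x$ is $l$-clean and lies in $U_{t(l),\eta}$. This excludes at most $2D$ indices.
\end{proof}

\subsection{Evaluating the probes with a narrow network}

\begin{lemma}\label{lem:net}
Fix probes and continuous maps $g_l:\RR\to\RR^m$, $A:\RR^{m+1}\times\RR^m\to\RR^{m+1}$ and $\omega:\RR^{m+1}\to\RR^m$. Put $o_0=0$ and $o_l(x)=A(o_{l-1}(x),g_l(s_l(x)))$. Then $\omega\circ o_M$ belongs to $\FGNN_\bullet(w,r+k+(k+2)L)$, with hidden features of dimension at most $d_k+2w+m+1$.
\end{lemma}

\begin{proof}
Extend the functions in \eqref{eq:probe} continuously to the whole space. Each tuple stores its color in $z^t$, a work register in $\RR^w$ and an accumulator in $\RR^{m+1}$. The first $r+k$ layers compute $z^{r+k}$. They are followed by $L$ stages of $k+2$ layers, each handling the $w$ probes of the current time.

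The first layer of a stage writes the $w$ summands $\psi_l(\cdots)$ in the work register. The next $k$ layers sum this register along each of the $k$ indices. To sum along index $a$, let $f_a$ read the register and let the other factors be $1$. A diagonal tuple $\bar v$ now knows the $w$ values $s_l(G,v)$, and the function $f_0$ of the last of these layers performs the $w$ updates of the accumulator. The final layer of the stage replaces $z^t$ with $z^{t+1}$.

In the last stage, the final layer instead outputs $\omega(o_M)$ multiplied by $\mathbf 1[i_1=\dots=i_k]$, which is available from $I^k$. Equivariant pooling returns the desired value. Invariant pooling returns $n$ times this value, and the last learnable function divides by $n$.
\end{proof}

\subsection{Exact representation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b) for FGNNs]
By induction, the state of $\bi$ after $t$ folklore layers is a function of $c^t(G)_\bi$. Hence
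\begin{equation}\label{eq:easy}
\FGNN_\bullet(w,T)\subseteq\Ccal^T_\bullet\subseteq\Ccal^\infty_\bullet .
\end{equation}

For $\lambda\in\Lambda$ and a family $g=(g_l)$ of bounded continuous functions, put $\Sigma_\lambda g=\frac1M\sum_lg_l\circ s_l$. By Lemma~\ref{lem:net}, $\Sigma_\lambda g\in\FGNN_\bullet(w,T)$. In particular, it lies in the separable Banach space $\Ccal^\infty_\bullet=\Ccal^r_\bullet$.

Choose $4D/M<\nu<\nu'<1$. For $f\in\Ccal^\infty_\bullet$ of norm $1$, let $\Lambda_f$ be the set of $\lambda$ for which $\|f-\Sigma_\lambda g\|<\nu$ for some $g$ with all $\|g_l\|\le1$. This set is open, because $\Sigma_\lambda g$ is continuous in $\lambda$ for fixed $g$. It is dense by Lemma~\ref{lem:vote}, which gives an error of at most $\delta+4D/M$.

By Baire's theorem, one $\lambda$ belongs to $\Lambda_f$ for all $f$ in a countable dense subset of the unit sphere. By density and scaling, every $f\in\Ccal^\infty_\bullet$ then admits $g$ with
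\[
\max_l\|g_l\|\le\|f\|,\qquad\|f-\Sigma_\lambda g\|\le\nu'\|f\|.
\]
The residual again lies in $\Ccal^\infty_\bullet$, so we can iterate. We obtain families $g^{(0)},g^{(1)},\dots$ with $\|g^{(j)}_l\|\le(\nu')^j\|f\|$. Their sum $g$ converges uniformly and satisfies $f=\Sigma_\lambda g$.
\end{proof}

\subsection{Approximation with a given number of rounds}

For finite $R$, the residual above may leave $\Ccal^R_\bullet$. We replace the average by a continuous analogue of the streaming majority vote of \citet{BM}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) for FGNNs]
Let $f\in\Ccal^r_\bullet$, $\epsilon>0$ and $Y=\{y\in\RR^m:\|y\|\le\|f\|\}$. View the open unit ball of $\RR^{m+1}$ as hyperbolic space, and let $\xi$ embed $Y$ in its boundary sphere. Let $\omega:\RR^{m+1}\to\RR^m$ be a continuous extension of $\xi^{-1}$. Let $A(o,y)$ be the point at hyperbolic distance $h$ from $o$ on the geodesic ray towards $\xi(y)$. This map is continuous. Only a compact subset of the ball is reached in $M$ steps from $0$, so we may extend $A$ from the relevant compact set to all of $\RR^{m+1}\times\RR^m$.

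For $y\in Y$, the Busemann function $o\mapsto\log\big(|o-\xi(y)|_2^2/(1-|o|_2^2)\big)$ vanishes at $0$. It is $1$-Lipschitz for the hyperbolic metric and decreases at unit speed along rays towards $\xi(y)$. If more than half of the $M$ inputs equal $y$, its value at $o_M$ is thus at most $-h$. Hence $|o_M-\xi(y)|_2^2\le e^{-h}$. For $h$ large, this gives $\|\omega(o_M)-y\|\le\epsilon$, uniformly in $y$.

Fix such an $h$. The output $\omega(o_M)$ is uniformly continuous in the inputs from $Y^M$. So there is $\delta>0$ such that $\|\omega(o_M)-y\|\le2\epsilon$ whenever more than half of the inputs are within $\delta$ of $y$. Since $2D<M/2$, Lemmas~\ref{lem:vote} and~\ref{lem:net} give a network within $2\epsilon$ of $f$.
\end{proof}

\section{Lower bound for tensor programs}

\subsection{A sphere of weighted graphs}

For $v\in[k+2]$, let $\Gamma_v$ be the set of the $2^k$ vectors $s\in\mathbb F_2^{[k+2]\setminus\{v\}}$ whose coordinates sum to $0$. Our graphs have the nodes $(v,s)$ for $s\in\Gamma_v$, the nodes $\langle\ell,\varepsilon\rangle$ for $\ell\in[q]$ and $\varepsilon\in\mathbb F_2$, and one spare node if it is needed to reach $n$. The \emph{part} $V_v$ consists of the nodes $(v,s)$, except that $V_1$ also contains all the nodes $\langle\ell,\varepsilon\rangle$ and the spare node.

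Let $\mathbb S$ be the Euclidean unit sphere in $(\RR^d)^{\binom q2}$. Take $a=(a_{\ell\ell'})\in\mathbb S$ and $b=(b_{uv})\in\mathbb F_2^{\binom{k+2}2}$, both indexed by unordered pairs. We define a symmetric tensor $G(a,b)\in K$. Its diagonal carries fixed distinct labels: one for each $v$, one for each $\ell$, and one for the spare node. Encoding a bit $\beta$ by $[\beta]=(\beta,\dots,\beta)\in\{0,1\}^d$, set
\begin{align*}
G_{(u,s),(v,s')}&=[s_v+s'_u+b_{uv}]&&(u\ne v),\\
G_{\langle\ell,\varepsilon\rangle,(1,s)}&=[\varepsilon+s_2],\\
G_{\langle\ell,\varepsilon\rangle,\langle\ell',\varepsilon\rangle}&=(-1)^\varepsilon a_{\ell\ell'}&&(\ell\ne\ell').
\end{align*}
All other entries are zero. We write $\mathbf 1_e$ for the vector $b$ supported on the pair $e$.

For distinct $v,u,u'\in[k+2]$, let $\tau_{v;u,u'}$ be the permutation that flips $s_u$ and $s_{u'}$ in every node $(v,s)$. If $v=1$ and $2\in\{u,u'\}$, it also flips $\varepsilon$ in every $\langle\ell,\varepsilon\rangle$. It permutes $V_v$ and fixes all other nodes. The definitions give
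\begin{equation}\label{eq:move}
\tau_{v;u,u'}\star G(a,b)=G\big(\pm a,\ b+\mathbf 1_{\{u,v\}}+\mathbf 1_{\{u',v\}}\big),
\qquad\text{with sign $+$ if }v\ne1 .
\end{equation}

\begin{lemma}\label{lem:parity}
If $\FWL^4_I(G(a,b))=\FWL^4_I(G(a',b'))$, then $\sum_{u<v}b_{uv}=\sum_{u<v}b'_{uv}$ in $\mathbb F_2$.
\end{lemma}

\begin{proof}
The initial colors determine each $a_{\ell\ell'}$ up to sign. So there are $\ell,\ell'$ and a coordinate in which both $a_{\ell\ell'}$ and $a'_{\ell\ell'}$ are nonzero. Fix them. We give a rule, the same for both graphs, that recovers the parity from the colors. We describe it on $G(a,b)$, and let $\varepsilon_0$ be the bit for which this coordinate of $(-1)^{\varepsilon_0}a_{\ell\ell'}$ is positive.

Say that a node knows a bit after $t$ rounds if the bit can be read from the color $c^t$ of any tuple containing the node, given its position. Since $k\ge2$, one round shows a tuple, for each node $j$, the label of $j$, the bits known to $j$, and the entries between $j$ and all members of the tuple.

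After one round, $\langle\ell,\varepsilon\rangle$ knows $\varepsilon+\varepsilon_0$, from the sign of the chosen coordinate in its entries towards the label $\ell'$. After two rounds, $(1,s)$ knows $s_2+\varepsilon_0$, by adding the bit of a node labeled $\ell$ to the entry joining them. In the same way, after three rounds $(2,s)$ knows $s_1+b_{12}+\varepsilon_0$.

In the fourth round, consider any tuple $((3,s^3),\dots,(k+2,s^{k+2}))$. For $u=1,2$, exactly one node $(u,s^u)$ has zero entries towards all its members: these conditions fix $k$ coordinates of $s^u$, and $s^u\in\Gamma_u$ fixes the last. Add the bits known to these two nodes and the bits on the $\binom k2$ pairs within the tuple. The result is
\[
\sum_{u<v}(s^u_v+s^v_u+b_{uv})=\sum_{u<v}b_{uv},
\]
because the coordinates of each $s^u$ sum to zero.
\end{proof}

\subsection{An input on which the parity is lost}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
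Put $P_0=\{G(a,0):a\in\mathbb S\}$ and $P_1=\{G(a,\mathbf 1_{\{2,3\}}):a\in\mathbb S\}$. Let $\delta_i(G)$ be the distance from $\FWL^4_I(G)$ to $\FWL^4_I(P_i)$. These two compact images are disjoint by Lemma~\ref{lem:parity}. Hence $(\delta_1-\delta_0)/(\delta_1+\delta_0)$ is continuous, equals $1$ on $P_0$ and equals $-1$ on $P_1$. Copying it to all output coordinates defines $f\in\Ccal^4_\bullet$ of norm $1$.

Consider a program of cost $W<W_0$. For each tensor $Z$ that it sums, and each of the $\kappa$ tuples $\bi\in\Omega$ avoiding $V_1$, consider the continuous function
\begin{equation}\label{eq:BU}
a\longmapsto\sum_{j\in V_1}Z(G(a,0))_{(\bi,j)}.
\end{equation}
There are at most $W\kappa\le d\binom q2-1=\dim\mathbb S$ of these functions. By the Borsuk-Ulam theorem, there is $a^*\in\mathbb S$ such that each takes the same value at $a^*$ and at $-a^*$.

Let $\pi(\bx)\subseteq[k+2]$ be the set of parts met by a tuple $\bx$. We claim that every tensor $Z$ of the program satisfies
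\begin{equation}\label{eq:inv}
Z(G(a,\mathbf 1_e))_\bx=Z(G(a,0))_\bx
\qquad\text{for $a=\pm a^*$ and all pairs }e\not\subseteq\pi(\bx).
\end{equation}
This holds for the initial tensors, since the two graphs differ only between the two parts in $e$. It is preserved by pointwise maps and by reindexing. For a summation, suppose that $Z$ satisfies \eqref{eq:inv} and that $e\not\subseteq\pi(\bi)$. It suffices to show, for each part $V_v$, that
\[
\Phi(a,b)=\sum_{j\in V_v}Z(G(a,b))_{(\bi,j)}
\]
satisfies $\Phi(a,\mathbf 1_e)=\Phi(a,0)$. If $e\not\subseteq\pi(\bi)\cup\{v\}$, this holds term by term. Otherwise $e=\{u,v\}$ with $u\in\pi(\bi)$ and $v\notin\pi(\bi)$. As there are $k+2$ parts, we can choose $u'\notin\pi(\bi)\cup\{v\}$. The permutation $\tau_{v;u,u'}$ fixes $\bi$ and permutes $V_v$. All tensors of a program are equivariant, so \eqref{eq:move} and then \eqref{eq:inv} give
\[
\Phi(a,\mathbf 1_e)=\Phi(\pm a,\mathbf 1_{\{u',v\}})=\Phi(\pm a,0).
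\]
If the sign is negative, then $v=1$ and $\bi$ avoids $V_1$. In that case $\Phi(\cdot,0)$ is one of the functions \eqref{eq:BU}, so $\Phi(-a,0)=\Phi(a,0)$. This proves \eqref{eq:inv}.

Finally, take $e=\{2,3\}$ and split the final pooling into sums over products $V_{v_1}\times\dots\times V_{v_{k+1}}$. If $e\not\subseteq\{v_1,\dots,v_{k+1}\}$, the sums on $G(a^*,\mathbf 1_e)$ and $G(a^*,0)$ agree by \eqref{eq:inv}. Otherwise choose $u'\notin\{v_1,\dots,v_{k+1}\}$. The permutation $\tau_{2;3,u'}$ preserves the product and maps $G(a^*,\mathbf 1_e)$ to $G(a^*,\mathbf 1_{\{2,u'\}})$, so the sums again agree by \eqref{eq:inv}. This permutation fixes $V_3$ pointwise. The argument therefore also applies to the tuples that begin with a given node of $V_3$.

Thus the output of the program, or its output at a node of $V_3$, is the same on a graph of $P_0$ and a graph of $P_1$. It differs from $f$ by at least $1$ on one of them.
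\end{proof}

The proof applies unchanged when $\mathbb S$ is replaced by a great subsphere of any dimension $D<d\binom q2$, and $K$ by the permuted copies of the resulting $P_0\cup P_1$. On this $D$-dimensional semialgebraic set, a cost greater than $D/\kappa$ is needed. The dependence on $D$ in Theorem~\ref{thm:upper} is therefore also optimal in this range.

\section{Proofs for the GNN architectures}

\begin{lemma}\label{lem:program}
A $k$-FGNN is a tensor program whose cost is the sum of its message widths. A network in $\LGNN_\bullet(p,T)$ is a tensor program of cost at most $(k+1)B_{2k+2}\,pT$, and it belongs to $\Ccal_\bullet^{(k+1)T+1}$.
\end{lemma}

\begin{proof}
Store a tensor of order $k$ as one of order $k+1$ that does not depend on its last index. Each message channel of a folklore layer then uses reindexings, pointwise maps and one summation. The final pooling only changes by a factor $n$.

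By \citet{MaronIGN}, the linear equivariant maps on $\RR^{n^{k+1}}$ are spanned by the indicators of the equality patterns of the $2k+2$ input and output indices. By inclusion-exclusion, they are also spanned by the $B_{2k+2}$ maps
\[
(L_\Pi Z)_\bx=\sum_{\bx'}\mathbf 1\big[(\bx,\bx')\text{ is constant on each block of }\Pi\big]\,Z_{\bx'},
\]
where $\Pi$ is a partition of the $2k+2$ positions. To compute $L_\Pi Z$, first identify the input indices lying in the same block. Then sum over each block having no output position, which takes at most $k+1$ summations. Finally, reindex and multiply by the equality indicators required between output positions. Doing this for each $\Pi$ and each channel gives the bound on the cost. Summations are nested at most $(k+1)T$ deep.

For the last statement, note that $c^t_\bi$ determines $c^t_{\bi\circ\alpha}$ for every $\alpha:[k]\to[k]$. This follows by induction on $t$. Indeed, $(\bi\circ\alpha)[a\to j]=\bi[b\to j]\circ\alpha'$, where $b\notin\alpha([k]\setminus\{a\})$ and $\alpha'$ agrees with $\alpha$ except that $\alpha'(a)=b$. Consequently, $c^t_\bi$ and $(c^t_{\bi[a\to j]})_a$ determine the colors $c^t$ of all $k$-tuples drawn from $(\bi,j)$. Induction along the program now shows that an entry $Z_\bx$ with summations nested at most $t$ deep is a function of the colors $c^t$ of the $k$-tuples drawn from $\bx$. Pooling over the last index uses one more round.
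\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for LGNNs]
We simulate the FGNN constructed above. An initial layer, whose linear part is the identity, stores $(Z_\bi,f_1(Z_\bi),\dots,f_k(Z_\bi))$ at $(\bi,j)$. Each folklore layer then takes two linear layers. The first reindexes the block of $f_a$ to obtain $f_a(Z_{\bi[a\to j]})$ for each $a$, and multiplies these blocks. The second sums the product over $j$, applies $f_0$, and prepares the blocks for the next layer. The last learnable function removes the extra factor $n$ in the pooling. This uses $2T+1$ layers of dimension at most $p$. The remaining inclusion in (b) follows from Lemma~\ref{lem:program}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Combine Theorem~\ref{thm:program} with Lemma~\ref{lem:program}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bounds follow from Theorem~\ref{thm:upper} with $D=dn^2$. For LGNNs, take $w=\lfloor(p-d_{k+1}-m-1)/(k+2)\rfloor$, which is at least $p/(2k+4)$.

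Since $\Ccal^4_\bullet\subseteq\Ccal^R_\bullet$, Theorem~\ref{thm:lower} forces $T=\Omega_k(\lceil dn^2/w\rceil)$ for FGNNs and $T=\Omega_k(\lceil dn^2/p\rceil)$ for LGNNs.

Next let $t<r=r_\bullet(R)$, and choose $(G,G')\in\rho(\FWL^t_\bullet)\setminus\rho(\FWL^r_\bullet)$. Some function of $\Ccal^R_\bullet$ separates this pair. In the invariant case, take the distance to $\FWL^r_I(G)$. In the equivariant case, take at each node the distance to $\FWL^r_E(G)_v$, for a node $v$ at which the two graphs differ. Hence $\Ccal^R_\bullet$ is not contained in the closed space $\Ccal^t_\bullet$. By \eqref{eq:easy} and Lemma~\ref{lem:program}, we need $T\ge r$ for FGNNs and $(k+1)T+1\ge r$ for LGNNs.

Finally, for $k=2$ and $w=1$, Theorem~\ref{thm:upper} uses at most $n^2+16dn^2+6$ matrix multiplications, while Theorem~\ref{thm:lower} requires at least $W_0=\Omega(dn^2)$.
\end{proof}

\end{document}
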